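# Union of Nested Tensor Spaces of Ranks One and Two: Exact Conditions for Finite Completion and Hardness of Unique Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a generic real tensor of fixed order $d\ge3$ whose slices are drawn, with known labels, from two nested tensor spaces of CP ranks one and two. This is the smallest case of the model of Ashraphijuo and Wang (2020) with more than one space. We prove that deciding from the sampling pattern whether the completion is unique with probability one is complete for the universal theory of the reals, even among finitely completable patterns. Hence their sufficient condition cannot be improved to an exact condition with efficiently checkable certificates unless NP = coNP. For finite completability we give a necessary and sufficient condition, which also covers ordinary tensors of CP rank two. The hardness proof rests on a classification: up to birational changes and free coordinates, the sampling maps of the nested model are exactly the maps whose components are products of integer powers of variables and binomials $1-t^a$.

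**Keywords:** Low-rank tensor completion, union of tensor spaces, finite completability, unique completability, theory of the reals.

## 1. Introduction

A basic question about partially observed low-rank data is whether the locations of the samples determine the missing entries. For generic matrices this has been studied through rigidity theory and algebraic matroids (Singer and Cucuringu, 2010; Király et al., 2015). For generic tensors it has been studied by Ashraphijuo and Wang (2017), Cruickshank et al. (2023), and Hamaguchi and Tanigawa (2024). Ashraphijuo and Wang (2020) extended the question to slices drawn from a nested chain of tensor spaces. They state a counting characterization of finite completability and a sufficient condition for unique completability, and they name the improvement of the latter as an open direction. We determine how far such deterministic conditions can go for two spaces of ranks one and two.

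In rank one, both questions reduce to linear algebra on the incidence matrix of the pattern (Kahle et al., 2017; Hamaguchi and Tanigawa, 2024). In rank two, Bernstein (2017) characterized finite completability for matrices. For tensors, the tropical bound of Draisma (2008) gives a sufficient condition. We obtain an exact condition in every order, and show that for the nested model it needs arithmetic information that the matrix criterion does not use. The method is the valuation approach of Bieri and Groves (1984), with flags of flats as in Ardila and Klivans (2006). The closest earlier computation is that of Cueto and Lin (2013) for secants of monomial curves, where roots of unity also appear.

Our main result concerns uniqueness. Generic global rigidity of graphs can be tested in randomized polynomial time (Gortler et al., 2010), while global rigidity of a specified configuration is $\forall\mathbb R$-complete (Abel et al., 2016). In real matrix completion, uniqueness can vary between generic points (Jackson et al., 2016). We show that, for nested ranks one and two, uniqueness with probability one is $\forall\mathbb R$-complete. We know of no earlier hardness result for generic data at rank two.

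Reductions in the style of Mnëv (1988) encode addition and multiplication through specially chosen values. Here the values are generic, and our gadgets supply only products of binomials. We therefore encode the hard instance in a derivative. All samples but one confine the completion to a curve, and the remaining sample is monotone along every such curve exactly when a given quadratic system has no solution.

Section 2 collects the results that we quote, and Section 3 states the problems. Section 4 treats finite completability. Section 5 classifies the sampling maps, Section 6 proves the hardness theorem, and Section 7 lists what remains open.

## 2. Preliminaries

We write $\odot$ for the entrywise product and $t^a=\prod_i t_i^{a_i}$ for $a\in\mathbb Z^n$. Monomials may have negative exponents. Algebraic independence and transcendence degree are taken over $\mathbb Q$.

Let $\mathbb K$ be the algebraically closed field of Hahn series in $\varepsilon$, with complex coefficients and real exponents. Let $\operatorname{val}$ denote the smallest exponent of a series. We use two standard facts.

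- Nonzero elements whose valuations are linearly independent over $\mathbb Q$ are algebraically independent, because distinct monomials in them have distinct valuations.
- Every nonzero element can be written as $\varepsilon^{-\lambda}e^{2\pi i\theta}\exp(h)$ with $\lambda\in\mathbb R$, $\theta\in\mathbb C$ and $\operatorname{val}h>0$. Moreover, $\operatorname{val}(1-\exp h)=\operatorname{val}h$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

**Lemma 1** *The following statements are known.*

*(a) (Schaefer, 2013) Deciding whether given integer quadratic forms have a common nonzero real root is $\exists\mathbb R$-complete.*

*(b) (Solernó, 1991; see Schaefer and Štefankovič, 2024, Theorem 2.2) There is an absolute constant $c$ with the following property. An integer polynomial of degree at most four, with coefficients of at most $\ell$ bits and no zero in $[-1,1]^n$, has absolute value at least $2^{-\ell 4^{cn^2}}$ on that cube.*

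*(c) (Koiran, 1999; see also Bürgisser and Cucker, 2009) Deciding whether the set defined by an existential formula with integer coefficients has nonempty interior is in $\exists\mathbb R$.*

## 3. Problem Statements, Main Results And The Counting Approach

### 3.1. Problem Statements

Fix $d\ge3$. Let $n_1,\dots,n_{d-1},c_2\ge2$ and $n_d=c_1+c_2$. We consider real tensors

$$\mathcal U=\mathbf a_1^1\otimes\cdots\otimes\mathbf a_d^1+\mathbf a_1^2\otimes\cdots\otimes\mathbf a_d^2,\qquad \mathbf a_d^2(1)=\dots=\mathbf a_d^2(c_1)=0, \tag{1}$$

where $\mathbf a_i^l\in\mathbb R^{n_i}$. For $c_1\ge1$ this is the *nested model*, that is, the completion model of Ashraphijuo and Wang (2020) with $K=2$, $r_1=1$ and $r_2=2$. For $c_1=0$ it is the ordinary model of CP rank two.

The free factor entries have a positive joint density. A *completion* is a real tensor of the form (1) that agrees with $\mathcal U$ on the set $\Omega$ of sampled entries. The pattern $\Omega$ is *finitely completable* if there are finitely many completions with probability one. It is *uniquely completable* if there is exactly one with probability one.

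We call each index of each mode a *vertex*, and denote the set of vertices by $V$. A vertex $v$ carries the vector $(v_1,v_2)$ of its two factor entries. An entry $e$ consists of one vertex from each mode, and its value is $\prod_{v\in e}v_1+\prod_{v\in e}v_2$. Vertices of modes $1$, $2$ and $d$ are called *rows*, *columns* and *slices*. The first $c_1$ slices have *level one*, and the others have *level two*.

By rescaling, the first vertex of each mode $i<d$ carries $(1,1)$. The remaining free coordinates are the *parameters*, which we also regard as indeterminates.

| Symbol | Definition |
|---|---|
| $D$ | The number of parameters, $2\sum_{i<d}(n_i-1)+c_1+2c_2$. |
| $L$ | The field generated over $\mathbb Q$ by the parameters. |
| $E$ | The subfield generated by the sampled entries. |
| $\Omega_2$ | The set of sampled entries in slices of level two. |

**Lemma 2** *The entries of the whole tensor generate $L$ if $c_1\ge1$. If $c_1=0$, then $L$ is algebraic over the field they generate.*

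**Proof** Restrict to the first two rows and columns, and to the first vertex of each of the modes $3,\dots,d-1$. A slice $w$ becomes the matrix $X_w=A\operatorname{diag}(w)B^\top$, where $A$ and $B$ are invertible.

Let $w$ have level two and $\sigma$ level one. Dividing $X_\sigma X_w^{-1}$ by its trace gives $\Pi=A\operatorname{diag}(1,0)A^{-1}$. The matrices $\Pi X_w$ and $(I-\Pi)X_w$ are the two rank-one terms of $X_w$. Because of the normalization, they determine $A$, $B$ and $w$ rationally. Every other vertex is then determined by two independent linear equations.

If $c_1=0$, take a second slice $w'$. Then $\Pi$ is a spectral projector of $X_{w'}X_w^{-1}$, so it is algebraic over the entries, and the same argument applies. ■

**Lemma 3** *Suppose that the true parameters $\mathbf p$ are algebraically independent, as they are with probability one. There are finitely many completions if and only if $L$ is algebraic over $E$. In that case, if $c_1\ge1$, the completions correspond bijectively to the embeddings $L\to\mathbb R$ that agree on $E$ with evaluation at $\mathbf p$.*

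**Proof** Suppose $\operatorname{trdeg}E<D$. Near $\mathbf p$, the Jacobian of the sampled entries has constant rank less than $D$, while the Jacobian of all entries has rank $D$ by Lemma 2. So the level set through $\mathbf p$ gives infinitely many completions.

Now suppose that $L/E$ is algebraic. Let $R$ and $R_\Omega$ be the $\mathbb Q$-algebras generated by all entries and by the sampled entries. A completion is a limit of tensors (1) that admit our normalization, so it satisfies every polynomial relation among the entries. It therefore defines a homomorphism $\varphi:R\to\mathbb R$. On $R_\Omega$ this is evaluation at $\mathbf p$, which is injective.

Any nonzero $h\in R$ is a root of a polynomial over $R_\Omega$ with nonzero constant term, so $\varphi(h)\ne0$. Thus $\varphi$ extends to the fraction field of $R$. This field is finite over $E$, so there are finitely many choices of $\varphi$. If $c_1\ge1$, the field is $L$. Conversely, an embedding of $L$ as in the statement gives real parameters, and hence a completion. ■

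### 3.2. Summary of Results and Main Steps of Analysis

| Question | Main steps | Result |
|---|---|---|
| Finite completability, $c_1\ge0$ | Compute all valuations of the entries (Lemmas 6 and 7). | An exact condition (Theorem 8). |
| Possible sampling maps, $c_1\ge1$ | Store products and binomials in slices of level one (Lemmas 12–14). | A classification (Theorem 15). |
| Unique completability, $c_1\ge1$ | Encode a quadratic system in a derivative (Lemmas 18 and 19). | $\forall\mathbb R$-completeness (Theorem 20). |

### 3.3. The Counting Approach To The Completion Problem

**Remark 4** A new condition for finite completability is needed because Theorem 36 of Ashraphijuo and Wang (2020) does not hold as stated. For ranks one and two, it asks for $2\sum_{i<d}(n_i-1)-1$ constraints that satisfy certain inequalities, in addition to $c_1+2c_2$ base samples.

Suppose that the theorem were correct. The fully sampled tensor would contain such constraints. Keep only the base samples and the one further sample belonging to each constraint. The resulting pattern satisfies the same inequalities, but it has $D-1$ samples, contradicting Lemma 3. The discrepancy comes from their canonical decomposition, which prescribes zeros in factors that are already determined up to scaling.

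## 4. Union of Tensor Spaces Completion: Finite Completability

For a vector $\lambda$ indexed by $V$, write $\lambda(e)=\sum_{v\in e}\lambda_v$. Spans, bases and ranks of sets of entries refer to their incidence vectors in $\mathbb Q^V$.

**Definition 5** *A cut consists of $\lambda\in\mathbb R^V$, $\theta\in\mathbb Q^V$, and an ordered basis $e_1,\dots,e_k$ of the set $B$, where*

$$P=\{e\in\Omega_2:\lambda(e)>0\},\quad Z=\{e\in\Omega_2:\lambda(e)=0\},\quad B=\{e\in Z:\theta(e)\in\mathbb Z\}.$$

*Let $B_j$ consist of the members of $B$ that lie in the span of $e_1,\dots,e_j$ but not in that of $e_1,\dots,e_{j-1}$. The space $\mathcal W\subseteq\mathbb R^\Omega$ of the cut consists of the vectors*

$$e\longmapsto \mu(e)-\mathbf 1_P(e)\,\nu(e)+\sum_{j=1}^k\gamma_j\mathbf 1_{B_j}(e), \tag{2}$$

*where $\mu,\nu\in\mathbb R^V$, $\gamma\in\mathbb R^k$, and $\nu(e)=0$ for all $e\in Z$.*

A pattern has finitely many such spaces, and each is defined over $\mathbb Q$.

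Put $m_v=v_1$. Put $\rho_v=v_2/v_1$ in modes $i<d$, $\rho_v=-v_2/v_1$ for slices of level two, and $\rho_v=1$ for slices of level one. Let $m^e$ and $\rho^e$ denote products over $v\in e$. The value of a sampled entry is then $m^e(1-\rho^e)$ for $e\in\Omega_2$, and $m^e$ otherwise.

Suppose that the factors take values in $\mathbb K$, with

$$\operatorname{val}m_v=\mu_v,\qquad \rho_v=\varepsilon^{-\lambda_v}e^{2\pi i\theta_v}\exp(h_v). \tag{3}$$

Then, for $e\in\Omega_2$,

$$\operatorname{val}(1-\rho^e)=\begin{cases}-\lambda(e)&\text{if }\lambda(e)>0,\\ \operatorname{val}h(e)&\text{if }\lambda(e)=0\text{ and }\theta(e)\in\mathbb Z,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 6** *For every cut there are factors of the form (3), with the same $\theta$, for which the valuations of the sampled entries span a $\mathbb Q$-space of dimension $\dim\mathcal W$. Consequently, $\operatorname{trdeg}E\ge\dim\mathcal W$.*

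**Proof** Choose $\gamma_1>\dots>\gamma_k>0$. Since the $e_j$ are independent, we can choose the $h_v$ as rational combinations of the $\varepsilon^{\gamma_j}$ so that $h(e_j)=\varepsilon^{\gamma_j}$. Then $\operatorname{val}h(e)=\gamma_j$ on $B_j$. Take any $\mu$, and replace $\lambda$ in (3) by any nearby $\nu$ with $\nu(e)=0$ on $Z$.

By (4), the vector of valuations is (2). These choices fill a nonempty open subset of $\mathcal W$. That subset contains a vector with $\dim\mathcal W$ coordinates that are linearly independent over $\mathbb Q$. The corresponding entries are algebraically independent at this specialization, and hence also in $L$. ■

**Lemma 7** *Some cut satisfies $\dim\mathcal W\ge\operatorname{trdeg}E$.*

**Proof** Choose a transcendence basis of $E$ among the sampled entries. Send its members to powers of $\varepsilon$ whose exponents are linearly independent over $\mathbb Q$, and extend this to an embedding $L\to\mathbb K$. Write the images of the factors as in (3), and define $P$, $Z$ and $B$ from $\lambda$ and $\theta$.

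Choose a basis of $B$ greedily in decreasing order of $\operatorname{val}h(e)$, and put $\gamma_j=\operatorname{val}h(e_j)$. If $e\in B_j$, then $h(e)$ is a rational combination of $h(e_1),\dots,h(e_j)$, so $\operatorname{val}h(e)\ge\gamma_j$. The greedy choice gives the reverse inequality. Hence the vector of valuations has the form (2). It lies in a rational subspace and has $\operatorname{trdeg}E$ coordinates that are linearly independent over $\mathbb Q$. That subspace therefore has dimension at least $\operatorname{trdeg}E$.

It remains to make $\theta$ rational without changing $B$. The equations $\theta'(e)=\theta(e)$ for $e\in B$ define a nonempty rational affine space. On it, each $\theta'(e)$ with $e\in Z\setminus B$ is either nonconstant or a non-integer constant. The real points at which one of them is an integer form a locally finite union of hyperplanes, which some rational point avoids. ■

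**Theorem 8** *In the model (1), with any $d\ge3$ and $c_1\ge0$, the maximum number of algebraically independent sampled entries is the maximum of $\dim\mathcal W$ over all cuts. The pattern is finitely completable if and only if some cut has $\dim\mathcal W=D$.*

**Proof** Combine Lemmas 3, 6 and 7. ■

**Remark 9** If $Z$ is empty, then $\theta$ plays no role and $\dim\mathcal W=\operatorname{rank}P+\operatorname{rank}(\Omega\setminus P)$. This is the bound of Draisma (2008). For matrices, the criterion of Bernstein (2017) amounts to saying that such cuts suffice. Corollary 16 shows that they do not suffice in the nested tensor model.

## 5. Union of Tensor Spaces Completion: The Possible Sampling Maps

From now on $c_1\ge1$.

**Definition 10** *A binomial product is a rational function $\prod_i t_i^{k_i}\prod_j(1-t^{a_j})^{l_j}$, where $k_i,l_j\in\mathbb Z$ and $a_j\ne0$. In measuring its length, we write the $a_j$ in unary and the other exponents in binary.*

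### 5.1. Enlarging a Pattern

We start from the *anchor*, a fully sampled $2\times\dots\times2\times3$ tensor with $c_1=1$. Call an element of $L$ *known* if it lies in $E$. By Lemma 2, all parameters of the anchor are known. Let $u^\circ=v^\circ=(1,1)$ be its first row and column, and let $w^\circ$ be one of its slices of level two.

We add only rows, columns and slices. Every new sample uses the first vertex of each remaining mode, so those modes can be ignored.

**Definition 11** *Suppose that adding vertices and samples introduces $k$ parameters and changes $(L,E)$ to $(L',E')$. This enlargement reveals $f_1,\dots,f_s\in L$ if there are $z_1,\dots,z_k$ such that*

$$L'=L(z_1,\dots,z_k),\qquad E'=E(f_1,\dots,f_s,z_1,\dots,z_k).$$

*It is neutral if this holds with $s=0$. A slice $\sigma$ of level one stores $f\neq0$ if $\sigma_1/f$ is known. We call $f$ storable if a neutral enlargement produces such a slice.*

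The $z_j$ are automatically algebraically independent over $L$. Three rules follow directly from the definition.

1. An enlargement has the same effect when it is attached, with fresh vertices, to a larger pattern.
2. Successive enlargements reveal the union of their lists.
3. Suppose we add vertices with parameters $y_1,\dots,y_k$ and then reveal a list $g$ in $L(y)$. If $L(y)=L(z_1,\dots,z_k)$ and $E(g)=E(f,z)$ for a list $f$ in $L$, then the whole operation reveals $f$.

**Lemma 12** *The storable functions form a multiplicative group that contains all nonzero known elements and the first coordinate of every column. Each group operation costs $O(1)$ vertices and samples. A stored function is revealed by one more sample.*

**Proof** Write $f\sim g$ if $f/g$ is known. Consider a row $u$, a column $v$ and a slice $\sigma$ of level one, exactly one of which is new. Sample the entry $u_1v_1\sigma_1$. If the row is new, also sample $(u,v^\circ,w^\circ)$. If the column is new, also sample $(u^\circ,v,w^\circ)$. These samples determine the new parameters rationally over $L$, so the step is neutral. It gives $u_1v_1\sigma_1\sim1$.

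We repeat this step, using anchor vertices in unused positions. From slices storing $f$ and $g$ we obtain a row with $u_1\sim1/f$, a column with $v_1\sim1/g$, and then a slice storing $fg$. From the same row we obtain a column with first coordinate $\sim f$, and then a slice storing $1/f$. Any column $v$ gives a slice storing $1/v_1$. The anchor slice of level one stores every nonzero known element.

Finally, sampling $(u^\circ,v^\circ,\sigma)$ reveals what $\sigma$ stores. ■

Call a column or a slice of level two *normal* if its second coordinate is known. Its *ratio* is its first coordinate divided by its second.

**Lemma 13** *Let $v,v'$ be columns and $w,w'$ slices of level two, with $(v,w)\ne(v',w')$. Put $q=v\odot w$ and $q'=v'\odot w'$. Then $q_2/q_2'$ can be revealed with six samples. If all four vertices are normal, this enlargement is neutral and stores $q_1/q_2-q_1'/q_2'$.*

**Proof** Add a slice $\sigma=(\sigma_1,0)^\top$ and two rows, whose vectors form a $2\times2$ matrix $G$. This introduces five parameters. Sample both rows at $(v,w)$, $(v',w')$ and $(v^\circ,\sigma)$. The samples are $Gq$, $Gq'$ and $G\sigma$. We have $q=\alpha q'+\beta\sigma$, where

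$$\alpha=\frac{q_2}{q_2'},\qquad \beta=\frac{q_2}{\sigma_1}\left(\frac{q_1}{q_2}-\frac{q_1'}{q_2'}\right)\ne0. \tag{5}$$

Let $z=(Gq',G\sigma,\beta)$. Over $L$, these five elements determine first $\sigma_1$ and then $G$, so $L'=L(z)$. Since $Gq=\alpha Gq'+\beta G\sigma$ and $[Gq'\mid G\sigma]$ is invertible, $E'=E(\alpha,z)$. If $q_2$ and $q_2'$ are known, then so is $\alpha$, and (5) proves the last claim. ■

Comparing $(v,w^\circ)$ or $(v^\circ,w)$ with $(v^\circ,w^\circ)$ reveals the second coordinate of a new column $v$ or a new slice $w$.

We now add $n$ columns to the anchor and reveal their second coordinates. Let $t_1,\dots,t_n$ be their ratios. At this point $L=\mathbb Q(t,z)$ and $E=\mathbb Q(z)$, where $(t,z)$ is algebraically independent. Each $t_i$ is storable by Lemma 12.

### 5.2. Binomials

No entry of the tensor contains the square of a parameter. The next lemma nevertheless produces arbitrary powers.

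**Lemma 14** *For every nonzero $a\in\mathbb Z^n$, the binomial $1-t^a$ is storable with $O(\|a\|_1)$ vertices and samples.*

**Proof** We show by induction on $\|a\|_1$ that $t^ay-y'$ is storable whenever $y$ and $y'$ are ratios of normal slices, in any enlargement of the pattern. Taking both slices to be $w^\circ$ then proves the lemma.

Lemma 13 stores $t_iy-y'$ and $y-t_iy'$. Dividing the latter by $t_i$ completes the case $\|a\|_1=1$.

Otherwise write $t^a=xt^b$, where $x=t_i^{\pm1}$ and $\|b\|_1=\|a\|_1-1$. Add a slice $w''$ of level two, reveal $w_2''$, and let $y''$ be its ratio. By induction and Lemma 12 we can store

$$g=x(t^by-y''),\qquad h=xy''-y'.$$

Reveal $\kappa=h/g$. Since $g+h=t^ay-y'\ne0$, we have

$$y''=t^by-\frac{t^ay-y'}{x(1+\kappa)}.$$

Thus $w_2''$ and $\kappa$ determine the two new parameters, and by rule 3 the whole operation is neutral. The slice that stores $g$ now stores $(1+\kappa)g=t^ay-y'$. The step uses one recursive call and $O(1)$ further vertices and samples. ■

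### 5.3. Classification

**Theorem 15** *Fix $d\ge3$. Given binomial products $F=(F_1,\dots,F_s)$ in $t_1,\dots,t_n$, one can construct in polynomial time a pattern of the nested model such that*

$$L=\mathbb Q(t,z),\qquad E=\mathbb Q(F(t),z), \tag{6}$$

*with $(t,z)$ algebraically independent. The number of samples is linear in $n$ plus the length of $F$. Conversely, every pattern of the nested model satisfies (6) for some list of binomial products.*

*Let $\tau$ be the true value of $t$. If $\mathbb Q(t)$ is algebraic over $\mathbb Q(F)$, then with probability one the completions correspond bijectively to the real solutions $t'$ of $F(t')=F(\tau)$.*

**Proof** Store each $F_j$ by Lemmas 12 and 14, using repeated squaring for the exponents. Then reveal each with one sample. This gives (6).

For the converse, let $t$ be all the parameters. Each entry is either a monomial $m$, or of the form $m(1+m')=m(1-m'^2)/(1-m')$ for monomials $m$ and $m'\ne1$.

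For the last claim, let $\zeta$ be the true value of $z$. An embedding as in Lemma 3 sends $z$ to $\zeta$ and $t$ to a real solution. Conversely, let $t'$ be a real point at which $F$ is defined and equals $F(\tau)$. The field $\mathbb Q(t',\zeta)$ contains $\mathbb Q(F(\tau),\zeta)$, which has transcendence degree $D$. So $(t',\zeta)$ is algebraically independent and defines such an embedding. ■

In the constructed patterns, $\tau$ has an almost everywhere positive density on $\mathbb R^n$. Our first application shows that the vector $\theta$ cannot be removed from Theorem 8.

**Corollary 16** *For every prime $p$, the nested model has a finitely completable pattern with $O(p^2)$ samples such that, in every cut with $\dim\mathcal W=D$, some coordinate of $\theta$ has denominator divisible by $p$.*

**Proof** Apply Theorem 15 to the single function

$$F(t)=(1-t^{p^2})(1-t)^p(1-t^p)^{-p-1}.$$

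It is nonconstant, its zeros and poles are roots of unity of orders $p^2$ and $p$, and $F(0)=F(\infty)=1$. By construction, the last sample lies in $F\cdot\mathbb Q(z)$ and all the others lie in $\mathbb Q(z)$.

Take a cut with $\dim\mathcal W=D$. After normalization, the factors from Lemma 6 have algebraically independent parameters, so they define an embedding $L\to\mathbb K$. Suppose that all denominators of $\theta$ are prime to $p$. Then the leading coefficient of $t$ is a root of unity of order prime to $p$, and so $\operatorname{val}F=0$. Every sample therefore has the valuation of an element of $\mathbb Q(z)$. That field has transcendence degree $D-1$, so these valuations span at most $D-1$ dimensions. This contradicts Lemma 6. ■

**Corollary 17** *For finitely completable patterns of the nested model, computing the largest number of completions that occurs with positive probability is #P-hard.*

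**Proof** Let $A$ be a square zero-one matrix with positive permanent. Let $F$ consist of variables $x_{ij}$ and the products $\prod_{j:A_{ij}=1}(t_j-x_{ij})$, one for each $i$. The multihomogeneous Bézout bound allows at most $\operatorname{per}A$ isolated solutions.

When the $x_{ij}$ are distinct and all the products are zero, there is one nonsingular real solution for each permutation supported by $A$. These solutions persist under small changes of the data. So the pattern is finitely completable, and the required number is $\operatorname{per}A$, which is #P-hard to compute (Valiant, 1979). ■

## 6. Union of Tensor Spaces Completion: Unique Completability

We need a repeated-squaring chain that tolerates errors. The device follows Schaefer and Štefankovič (2024, Lemma 2.7).

**Lemma 18** *Let $y_0,\dots,y_N\in[-1,1]$. Suppose that $|8y_0-1|\le\epsilon$ and $|y_{j+1}-y_j^2|\le\epsilon$ for all $j<N$. Then $|y_N|\le\max\{8\epsilon,2^{-2^N}\}$.*

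**Proof** We may assume $\epsilon\le1/8$, so that $|y_0|\le1/4$. We have $|y_{j+1}|\le\max\{2y_j^2,2\epsilon\}$ and $8\epsilon^2\le\epsilon$. Induction gives $|y_j|\le\max\{2\epsilon,2^{-2^j-1}\}$. ■

**Lemma 19** *Let $f_1,\dots,f_M\in\mathbb Z[x_1,\dots,x_n]$ have degree at most two, and let $f_0=x_n$. One can construct in polynomial time a finitely completable pattern of the nested model, with distinguished column ratios $t_1,\dots,t_n$, that has the following properties. Put $s_i=\tanh\log|\tau_i|$.*

*(i) With probability one, the completion is unique whenever*

$$f_0(s)^2\le64\sum_{k=1}^Mf_k(s)^2. \tag{7}$$

*(ii) If $f_1,\dots,f_M$ have a common zero in $(-1,1)^n$ at which $f_0\ne0$, then there are at least three completions with positive probability.*

**Proof** We construct binomial products and apply Theorem 15. All but one of them will define a curve. The logarithmic derivative of the remaining one along that curve will approximate $256\sum_{k\ge1} f_k^2-f_0^2$, with a penalty term that dominates the error.

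*Step 1: The curve.* For a nonconstant monomial $m$, put

$$H(m)=m+m^{-1}=m^{-1}(1-m^4)(1-m^2)^{-1}.$$

Call $G$ *admissible* if it is a product of integer powers of variables and of functions $H(m)$. When all variables are real and nonzero, $G$ is finite and nonzero, and $\log|G|$ is an analytic function of the numbers $\xi_j=\log|t_j|$.

Start with a variable $t_0$. Each further variable $t_j$ is introduced together with an admissible function $G_j$ of the earlier variables, and we put $F_j=t_j/G_j$. Fixing nonzero values of all these $F_j$ leaves a curve parametrized by $t_0\ne0$. Every point with nonzero coordinates lies on one such curve.

Let $\partial G$ be the derivative of $\log|G|$ along the curve with respect to $\xi_0$. It depends only on the point $\xi$, through the rules

$$\partial t_0=1,\quad \partial t_j=\partial G_j,\quad \partial(GG')=\partial G+\partial G',\quad \partial H(m)=\tanh(\log|m|)\,\partial m. \tag{8}$$

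Introduce $t_1,\dots,t_n$ with $G_i=1$, so that they are constant on each curve. Write $s_j=\tanh\xi_j$ for every variable, and $s=(s_1,\dots,s_n)$.

*Step 2: Approximate squares.* Given an admissible $G$ and an index $1\le i\le n$, we can introduce a variable $t_g$ with $G_g=G$. We call it a *copy* of $i$ and write $i(g)=i$. By (8), $\partial H(t_g)=s_g\,\partial G$.

Apply this operation once for each linear term of $f_k$, and twice in succession for each quadratic term. Use $G$ itself for the constant term. Raise the results to the corresponding coefficients and multiply them. This gives an admissible function $f_k[G]$ with

$$\partial f_k[G]=\tilde f_k\,\partial G,$$

where $\tilde f_k$ is $f_k$ with each occurrence of a variable replaced by its own $s_g$. For $0\le k\le M$, put $Q_k=f_k[f_k[t_0]]$, with fresh copies in both applications. Then $\partial Q_k=\tilde f_k\tilde f_k'$.

Let $W\ge1$ be the largest sum of the absolute values of the coefficients of any $f_k$. Then $|\tilde f_k|,|\tilde f'_k|\le W$, and $|\partial t_g|\le W$ for every copy.

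*Step 3: The penalty.* The admissible function $S(m)=m^{16}H(m)^{48}H(m^2)^{-25}$ is positive. It satisfies $\partial S(m)=\psi(\log|m|)\,\partial m$, where, with $r=\tanh u$,

$$\psi(u)=16+48\tanh u-50\tanh2u=\frac{4(2r-1)^2(3r+4)}{1+r^2}\ge(2r-1)^2. \tag{9}$$

Introduce $t_*$ with $G_*=t_0^{W+1}$. Let $\mathcal M$ consist of $t_*$ and the monomials $t_*t_g/t_{i(g)}$, one for each copy. Each $m\in\mathcal M$ has $\partial m\ge1$. Put $C=64(768M+2)W^2$ and

$$F_0=Q_0^{-1}\prod_{k=1}^MQ_k^{256}\prod_{m\in\mathcal M}S(m)^C.$$

Then

$$J:=\partial F_0=256\sum_{k=1}^M\tilde f_k\tilde f_k'-\tilde f_0\tilde f_0'+C\sum_{m\in\mathcal M}\psi(\log|m|)\,\partial m. \tag{10}$$

Apply Theorem 15 to $F_0$ and all the other $F_j$.

*Step 4: Reduction to one variable.* On each curve, $\xi_*-(W+1)\xi_0$ is constant. So for large $|\xi_0|$ we have $\psi(\xi_*)\ge1$, and

$$J\ge C-(256M+1)W^2\ge1. \tag{11}$$

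The functions $F_j$ with $j\ne0$ form a triangular system, so the Jacobian determinant of $\log|F|$ with respect to $\xi$ is $\pm J$. By (11) it is not identically zero. Hence $\mathbb Q(t)$ is algebraic over $\mathbb Q(F)$, and the pattern is finitely completable.

We have $Q_0=H(t_{g'})$ for two copies with $F_g=t_g/t_0$ and $F_{g'}=t_{g'}/H(t_g)$. All other factors of $F_0$ are positive, so $F_0F_gF_{g'}$ has the sign of $t_0$. The data therefore determine this sign. It follows that the completions correspond to the real solutions $\xi_0$ of the single equation $\log|F_0|=\log|F_0(\tau)|$ on the branch of the curve through $\tau$.

*Step 5: Proof of (i).* Consider any point of this branch, and let $\delta\ge0$ satisfy $\delta^2=\max_{m\in\mathcal M}\psi(\log|m|)$. We claim that every copy satisfies

$$|s_g-s_{i(g)}|\le4\delta.$$

This is clear if $\delta>1/2$. Otherwise, by (9), the hyperbolic tangents of $\xi_*$ and $\xi_*+\xi_g-\xi_{i(g)}$ lie in $[1/4,3/4]$ and differ by at most $\delta$. The inverse of $\tanh$ is $(16/7)$-Lipschitz on that interval. So $|\xi_g-\xi_{i(g)}|\le16\delta/7$, which proves the claim.

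Consequently, $\tilde f_k$ and $\tilde f_k'$ are within $\Delta=8W\delta$ of $f_k(s)$. This gives

$$\tilde f_k\tilde f_k'\ge\tfrac12f_k(s)^2-3\Delta^2,\qquad \tilde f_0\tilde f_0'\le2f_0(s)^2+2\Delta^2.$$

Substituting in (10), we obtain

$$J\ge128\sum_{k=1}^Mf_k(s)^2-2f_0(s)^2-(768M+2)\Delta^2+C\delta^2.$$

The last two terms cancel. Since $s$ is constant on the curve, (7) gives $J\ge0$ along the whole branch. There $J$ is analytic and, by (11), not identically zero. So $\log|F_0|$ is strictly increasing, and the completion is unique.

*Step 6: Proof of (ii).* Choose $\xi$ so that $s$ is the given zero, $\xi_g=\xi_{i(g)}$ for every copy, and $\tanh\xi_*=1/2$. All penalties vanish, and $J=-f_0(s)^2<0$. Hence $J(\tau)<0$ with positive probability.

At such a point $\log|F_0|$ is decreasing. By (11), it tends to $\pm\infty$ as $\xi_0\to\pm\infty$. It therefore takes the same value once more on each side of the point. ■

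**Theorem 20** *For every fixed $d\ge3$, deciding whether a sampling pattern for two nested real tensor spaces of ranks one and two is uniquely completable with probability one is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard among finitely completable patterns.*

**Proof** The parameters that admit a second completion form a set defined by an existential formula of polynomial size. A semialgebraic set has positive measure exactly when it has nonempty interior. Membership thus follows from Lemma 1(c).

For hardness, take quadratic forms $g_1,\dots,g_m$ in variables $x$, and put $g_0=4\|x\|^2-1$. Apply Lemma 1(b) to $\sum_j g_j^2$. From the input size we can compute a polynomially bounded $N$ such that, if the forms have no common nonzero root, then $\max_j|g_j(x)|\ge2^{-2^N}$ throughout the cube. Apply Lemma 19 to

$$g_0,\dots,g_m,\qquad 8y_0-1,\qquad y_{j+1}-y_j^2\quad(0\le j<N),$$

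with $f_0=y_N$.

If the forms have a common nonzero root, scale it to norm $1/2$ and put $y_j=8^{-2^j}$. By Lemma 19(ii), the pattern is not uniquely completable.

If they have none, then $\epsilon=\max_{k\ge1}|f_k|$ is at least $2^{-2^N}$ at every point of the cube. Lemma 18 gives $|f_0|\le8\epsilon$, so (7) holds everywhere. By Lemma 19(i), the pattern is uniquely completable. Lemma 1(a) completes the proof. ■

**Remark 21** An exact condition for unique completability with certificates checkable in polynomial time would imply NP = coNP. The conditions of Ashraphijuo and Wang (2020) have a more general form: a bounded number of quantifiers over sets of samples, followed by a count. An exact condition of that form would place $\forall\mathbb R$ in the polynomial hierarchy.

The construction also gives an unconditional limit on testing a pattern with random data.

**Example 1** Let $N\ge1$ and let the factors be independent standard Gaussians. Apply Lemma 19 only to $8y_0-1$ and the polynomials $y_{j+1}-y_j^2$ for $j<N$, with $f_0=y_N$. The pattern has $O(N\log(N+1))$ samples, and uniqueness fails with positive probability.

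By Lemmas 18 and 19(i), failure requires $|\tanh\log|\tau_n||\le2^{-2^N}$. Now $\tau_n$ is a Cauchy variable times an independent normalizing factor, so $\log|\tau_n|$ has density at most $1/\pi$. Therefore

$$0<\Pr(\text{the completion is not unique})\le\tfrac2\pi\operatorname{artanh}\big(2^{-2^N}\big)\le2^{-2^N}.$$

Even with an exact solver for each instance, doubly exponentially many random trials are needed to observe a failure with constant probability.

## 7. Conclusions

For two nested tensor spaces of ranks one and two, we have characterized finite completability, classified the sampling maps, and shown that unique completability over the reals is $\forall\mathbb R$-complete. Since rank one is decidable by linear algebra, hardness begins with the smallest union in the model.

Two questions remain. First, our hardness construction uses slices of level one in an essential way, so it does not settle unique completability for ordinary CP rank two. Second, Theorem 8 does not give an efficient way to find a cut. The Jacobian test decides finite completability in randomized polynomial time, and we leave open whether a deterministic polynomial-time test exists at rank two.
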